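\documentclass{article}
\usepackage[textwidth=390pt,top=1in,footskip=30pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\renewcommand{\labelenumi}{\roman{enumi}.}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Structure and Sample Complexity of\\ Consistent Preference Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A total preorder on distributions over outcomes has optimal policies in every finite environment if it is \emph{consistent}, meaning that mixing preserves weak preferences. Such goals need not come from a reward, and their structure and learnability have remained open. We prove that every consistent goal is represented by a lexicographic reward that depends on the support of the distribution, and we classify exactly those that also satisfy the betweenness axiom. These goals go far beyond lexicographic rewards. Acting optimally for such a goal on $n$ outcomes takes a list of $\varphi^n$ scalar rewards in the worst case, up to polynomial factors, where $\varphi$ is the golden ratio. We give an algorithm that learns these lists from comparisons in non-Markovian environments, and we show that its sample complexity, which also grows as $\varphi^n$, is optimal up to polynomial factors. Learning to predict the preferences is exponentially harder still. In contrast, $O(n\log(n/\eps))$ comparisons give a single scalar reward that optimizes any consistent goal up to $\eps$ in total variation.
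\end{abstract}

\section{Introduction}

Most methods for learning from preferences fit a reward function and then maximize it. \citet{Carr2023} showed that optimal behaviour does not depend on there being a reward to fit. In their Direct Preference Process, optimal policies exist and can be found by backward induction whenever the preferences form a total \emph{consistent} preorder. They called for learning methods that do not assume a reward, and suggested that hardness of learning might distinguish reward-based from preference-based agents.

That work leaves open what consistent goals look like, and whether any finite amount of feedback is enough to learn one. Its two examples of consistent goals without a reward can both be optimized by maximizing one reward and breaking ties with a second. It is therefore natural to guess that consistency produces no behaviour beyond that of lexicographic rewards, which are well understood \citep{Hausner1954,Shakerinava2025}.

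We show that this guess is false, and we measure by how much. A consistent goal may break ties in one way when certain outcomes are impossible, and in an unrelated way when other outcomes are impossible. Exponentially many of these choices can be made independently. Our sharpest results concern \emph{graded} goals, the consistent goals for which a mixture of a better and a worse option lies strictly between the two. Throughout, $n$ is the number of outcomes, $F_n$ is the $n$th Fibonacci number ($F_1=F_2=1$), and $\varphi=(1+\sqrt5)/2$, so that $F_n=\Theta(\varphi^n)$.

\textbf{Our Contributions}
\begin{itemize}
\item We prove a representation theorem for all consistent goals and an exact classification of graded goals. A lexicographic reward can optimize every graded goal if and only if $n\le5$ (Section~\ref{sec:structure}).
\item We show that a list of fewer than $nF_{n+1}$ scalar rewards optimizes any given graded goal in all environments, and that some graded goals need $F_{n+1}/(2n^5)$ (Section~\ref{sec:lists}).
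\item We show that all consistent goals can be learned from comparisons, with no Markov assumption. For graded goals our upper and lower bounds match up to polynomial factors. We also determine the difficulty of predicting preferences, and show that approximate optimality is easy (Section~\ref{sec:learning}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\hline
& Lexicographic & Graded & Consistent\\
\hline
Samples to act optimally & $\mathrm{poly}(n)$ & $\varphi^n$ & $\varphi^n$ to $2^n$\\
Samples to predict preferences & $\mathrm{poly}(n)$ & $2^n$ & $2^n$\\
Comparisons to act within $\eps$ & \multicolumn{3}{c}{$O(n\log(n/\eps))$ in all three cases}\\
\hline
\end{tabular}
\caption{Dependence on the number of outcomes. Exponential entries omit polynomial factors.}
\end{table}

\section{Related Work}

\textbf{The Reward Hypothesis.} The theorem of \citet{vNM1947} underlies the axiomatic accounts of reward given by \citet{Shakerinava2022} and \citet{Bowling2023}. \citet{Hausner1954} showed that lexicographic utilities remain when continuity is dropped, and \citet{Shakerinava2025} extended this to sequential problems. All of these results require mixing to preserve \emph{strict} preferences. We remove that requirement, and use Hausner's argument separately on each support. Other directions beyond expected reward include functionals of the return \citep{Marthe2023} and intransitive pairwise preferences \citep{Carr2026}. The betweenness axiom is classical; see \citet{Dekel1986}.

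\textbf{Learning Preferences.} Sample complexity bounds for models of choice were obtained by \citet{Basu2020}, \citet{Chase2019} and \citet{Ge2024}, among others. Expected utility has VC dimension linear in $n$. We know of no earlier bounds under consistency. Our hypotheses are a variant of the decision lists of \citet{Rivest1987}, and our statistical arguments follow \citet{Blumer1989} and \citet{Ehrenfeucht1989}.

\textbf{Ordered Monoids and Polytopes.} Consistent goals are a convex analogue of totally ordered commutative monoids. Some of these monoids are not quotients of totally ordered free monoids \citep{Evans2001,Vetterlein2016}, which is the discrete counterpart of Example~\ref{ex:six}. That example is modelled on the twisted prism from the theory of non-regular subdivisions \citep{DeLoera2010}. Our lower bound uses the polynomials behind cyclic polytopes \citep{Gale1963}, in the spirit of \citet{Kalai1988}. Our upper bound uses the skew two-families theorem, which \citet{AlonKalai1985} used to count faces of polytopes.

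\section{Background}

Let $X$ be a set of $n\ge2$ outcomes. We call elements of $\Dist(X)$ \emph{lotteries} and identify each outcome with its point mass. For $S\subseteq X$, let $V_S$ be the space of vectors in $\R^X$ that vanish outside $S$ and sum to zero. The two \emph{sides} of a nonzero $v\in V_X$ are the supports of its positive and negative parts.

A \emph{lexicographic reward} on $S$ is a function $L:S\to\R^k$, extended linearly by $L(v)=\sum_xv(x)L(x)$. Its values are always compared lexicographically. The reward is \emph{scalar} if $k=1$.

\begin{definition}
A total preorder $\preceq$ on $\Dist(X)$ is a \textbf{consistent goal} if for all lotteries $A,B,C$ and all $\alpha\in(0,1)$,
\[
A\preceq B\implies \alpha A+(1-\alpha)C\preceq\alpha B+(1-\alpha)C.
\]
It is a \textbf{graded goal} if it also satisfies \emph{betweenness}: $A\prec B$ implies $A\prec\alpha A+(1-\alpha)B\prec B$.
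\end{definition}

Equivalently, consistency says that a strict preference between the two mixtures implies the same strict preference between $A$ and $B$. Every lexicographic reward defines a graded goal. So does the ``unacceptable risk'' criterion of \citet[Example 12]{Carr2023}, which minimizes the probability of a bad event and maximizes expected utility only when that probability is zero.

Betweenness has a direct meaning for policies: it makes randomizing over a strictly worse action suboptimal. Consistency alone does not ensure this. Consider, for instance, two outcomes where one point mass is strictly worst and all other lotteries are tied. The description of optimal policies by optimal action sets in \citet[Corollary 22]{Carr2023} therefore needs a hypothesis of this kind.

We use two standard facts about a set of $K$ vectors in $\R^d$.
\begin{itemize}
\item[(S1)] Linear functions produce at most $\sum_{i\le d}2^i\binom Ki\le(2K+1)^d$ patterns of signs in $\{-,0,+\}^K$ on these vectors.
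\item[(S2)] If $L=(L_1,\dots,L_k)$ is linear, then for small $\eta>0$ the scalar function $\sum_i\eta^iL_i$ has the same sign as $L$ on each of these vectors.
\end{itemize}

\subsection{Agents and Environments}

Fix finite sets $\mathcal O$ and $\mathcal A$ of observations and actions, and a horizon $T$. Let $\mathcal H$ be the set of histories $(o_0,a_0,\dots,o_t)$ with $t\le T$, and let $\Omega$ be the set of those with $t=T$. An \emph{environment} specifies the distribution of $o_0$ and the distribution of the next observation after each history and action. A history is \emph{attainable} if some policy reaches it with positive probability. Policies may be randomized and may depend on the whole history.

A fixed affine map $\Dist(\Omega)\to\Dist(X)$ turns distributions over trajectories into lotteries. This covers both settings of \citet{Carr2023}: $X$ may be $\Omega$ itself, or the set of feature-action pairs with their weighted frequencies. We write $D^\pi(h)$ for the lottery obtained by following $\pi$ from $h$, and $D^\pi(h\cdot a)$ for the lottery obtained by taking $a$ first. A policy $\pi$ is \emph{optimal} if $D^{\pi'}(h)\preceq D^\pi(h)$ for all policies $\pi'$ and attainable $h$.

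\begin{theorem}[{\citealp[Theorem 15 and Lemma 16]{Carr2023}}]\label{thm:source}
Let $\preceq$ be a consistent goal.
\begin{enumerate}
\item If $D^\pi(h\cdot a)\preceq D^\pi(h)$ for every action $a$ and attainable $h\notin\Omega$, then $\pi$ is optimal.
\item If $A_i\preceq B_i$ for all $i$, then $\sum_i\alpha_iA_i\preceq\sum_i\alpha_iB_i$ for every finite probability vector $\alpha$.
\end{enumerate}
\end{theorem}

By (ii), a mixture of two lotteries lies weakly between them. Hence the sets $\{B:B\succ M\}$ and $\{B:B\prec M\}$ are convex.

Our lower bounds use only \emph{choice environments} $e(A,B)$. These have $\mathcal O=X$, $T=1$, a fixed initial observation and two actions. The outcome is the final observation, which has distribution $A$ under the first action and $B$ under the second.

\section{The Structure of Consistent Goals}\label{sec:structure}

\textit{\textbf{Q1:} What takes the place of expected reward when a goal is only assumed to be consistent?}

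The answer is that the reward must be allowed to depend on which outcomes are possible.

\begin{theorem}\label{thm:rep}
For every consistent goal there are lexicographic rewards $U_R:R\to\R^{n^2}$, one for each non-empty $R\subseteq X$, such that
\[
A\preceq B\iff U_{\supp A}(A)\le U_{\supp B}(B).
\]
\end{theorem}

In particular, finitely many real numbers describe a consistent goal, although no continuity or measurability is assumed. The proof begins with lotteries that share a support.

\begin{lemma}\label{lem:local}
For every consistent goal and non-empty $S\subseteq X$ there is a lexicographic reward $L_S:S\to\R^{n-1}$ such that:
\begin{enumerate}
\item if $\supp A=\supp B=S$, then $A\preceq B\iff L_S(A)\le L_S(B)$;
\item if $A,B\in\Dist(S)$ and $L_S(A)>L_S(B)$, then $A\succ B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A,B,A',B'$ have support $S$, with $A\preceq B$ and $B'-A'=\lambda(B-A)$ for some $\lambda>0$. We claim that $A'\preceq B'$. Divide the segment from $A'$ to $B'$ into $k$ equal steps, with endpoints $E_0,\dots,E_k$, and put $\theta=\lambda/k$. The coordinates in $S$ are bounded away from zero on the segment. So for large $k$ each $C_j=(E_j-\theta A)/(1-\theta)$ is a lottery. Consistency gives
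\[
E_j=\theta A+(1-\theta)C_j\preceq\theta B+(1-\theta)C_j=E_{j+1},
\]
and the claim follows by transitivity.

Thus there is a cone $\mathcal C\subseteq V_S$ such that, for lotteries with support $S$, $A\preceq B$ exactly when $B-A\in\mathcal C$. Transitivity makes $\mathcal C$ convex, and totality gives $\mathcal C\cup-\mathcal C=V_S$. If $\mathcal C=V_S$, take $L_S=0$. Otherwise some nonzero linear function $r$ on $V_S$ is non-negative on $\mathcal C$. Then $r(v)<0$ implies $v\notin\mathcal C$, and $r(v)>0$ implies $v\in\mathcal C$. Take $r$ as the first coordinate of $L_S$ and repeat inside $\ker r$. This ends after at most $n-1$ steps. Extending the coordinates linearly to $\R^S$ proves (i).

For (ii), suppose that $A\preceq B$. Mixing both with the uniform lottery on $S$ and applying (i) gives $L_S(A)\le L_S(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
For $A\in\Dist(S)$, let $\Phi(A)=\{B\in\Dist(S):L_S(B)=L_S(A)\}$. Define a sign $\sigma_S(A)$ and a set $G\subseteq\Phi(A)$ as follows.
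\begin{itemize}
\item If no member of $\Phi(A)$ has support $S$, put $\sigma_S(A)=0$ and $G=\Phi(A)$.
\item Otherwise take $M\in\Phi(A)$ with support $S$; all such $M$ are equivalent. Put $\sigma_S(A)=1,0,-1$ according as $A\succ M$, $A\sim M$ or $A\prec M$. If the sign is zero, put $G=\emptyset$. If not, let $G$ consist of the members of $\Phi(A)$ with the same sign as $A$.
\end{itemize}
Let $S^A$ be the union of the supports of the members of $G$. The set $G$ is convex, so if it is non-empty it has a member with support $S^A$. Hence $S^A\subsetneq S$, and $S^A$ is either empty or contains $\supp A$.

Call $(L_S(A),\sigma_S(A))\in\R^n$ the \emph{block} of $A$ at $S$. By Lemma~\ref{lem:local} and the definitions, a lottery with a larger block is strictly preferred. If $A$ and $B$ have equal blocks then $S^A=S^B$, and if this set is empty then $A\sim B$.

We next show that $\sigma_S(A)$ and $S^A$ depend only on $S$ and $\supp A$. Suppose that $\supp A'=\supp A$. Write $A'=\theta A+(1-\theta)C$ with $\theta\in(0,1)$ and $\supp C\subseteq\supp A$. The map $\tau(B)=\theta B+(1-\theta)C$ sends $\Phi(A)$ into $\Phi(A')$, preserves $\preceq$, and never shrinks a support. There is a similar map in the other direction. So the supports in $\Phi(A)$ and in $\Phi(A')$ have the same union. This shows that $A$ and $A'$ fall under the same case, and it settles the first case.

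In the second case $\tau(M)$ has support $S$, and $\tau$ carries each weak comparison between $A$ and $M$ to the same comparison between $A'$ and $\tau(M)$. By symmetry, $\sigma_S(A)=\sigma_S(A')$. If this sign is nonzero, take $B\in G$ with support $S^A$. Then $\tau(B)\in\Phi(A')$ has the same support as $B$, and so has the same sign by what we just proved. Thus $S^A\subseteq S^{A'}$, and symmetry gives equality.

Finally, put $S_0=X$ and $S_{i+1}=(S_i)^A$, stopping at the empty set. Let $U(A)\in\R^{n^2}$ list the blocks of $A$ at $S_0,S_1,\dots$, padded with zeros. The sets and signs depend only on $\supp A$, so $U$ is an expected lexicographic reward on each support. Two lotteries visit the same sets until their blocks first differ, and then the larger block is strictly preferred. If their blocks never differ, they are equivalent.
\end{proof}

\subsection{Graded Goals}

Not every family $(U_R)$ defines a consistent goal. For graded goals we can say exactly how the rewards on different supports must fit together. Given a lexicographic reward $L_S$ on $S$, let $P_S$ be the convex hull of $\{L_S(x):x\in S\}$. Call $R\subseteq S$ \emph{peripheral in $S$} if $L_S$ maps $R$ into a proper face of $P_S$.

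A point $L_S(A)$ lies in a face exactly when $L_S$ maps all of $\supp A$ into that face. Also, the relative interior of $P_S$ is the image of the lotteries with support $S$. Therefore, for $A\in\Dist(S)$,
\begin{equation}\label{eq:central}
\supp A\text{ is not peripheral}\iff L_S(A)=L_S(M)\text{ for some $M$ with support }S.
\end{equation}

\begin{definition}
A \textbf{reward atlas} consists of a lexicographic reward $L_S$ on each non-empty $S\subseteq X$, such that for all non-empty $R\subseteq S$ and $v\in V_R$:
\begin{itemize}
\item[(A1)] if $L_S(v)>0$, then $L_R(v)>0$;
\item[(A2)] if $L_S(v)=0$ and $L_R(v)\ne0$, then $R$ is peripheral in $S$.
\end{itemize}
\end{definition}

In words, ruling out outcomes can only break ties, and it can do so only on the boundary of the reward polytope.

\begin{theorem}\label{thm:atlas}
A binary relation $\preceq$ on $\Dist(X)$ is a graded goal if and only if there is a reward atlas such that, for all lotteries $A$ and $B$,
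\begin{equation}\label{eq:atlas}
A\preceq B\iff L_Z(A)\le L_Z(B),\qquad\text{where } Z=\supp A\cup\supp B.
\end{equation}
\end{theorem}

\begin{proof}
Let $\preceq$ be graded and take the rewards of Lemma~\ref{lem:local}. Part (ii) of that lemma gives the forward implication in \eqref{eq:atlas}. If $A\succ B$, two uses of betweenness give $(A+B)/2\succ(A+3B)/4$. Both of these have support $Z$, so $L_Z(A)>L_Z(B)$. This proves \eqref{eq:atlas}.

Given $v\in V_R$, write a positive multiple of $v$ as $A-B$, where $A$ and $B$ have support $R$. If $L_S(v)>0$ then $A\succ B$, so $L_R(v)>0$. If $L_S(v)=0$ and $R$ is not peripheral in $S$, take $M$ as in \eqref{eq:central}. Then \eqref{eq:atlas} gives $A\sim M\sim B$, so $L_R(v)=0$. Hence (A1) and (A2) hold.

Conversely, define $\preceq$ from an atlas by \eqref{eq:atlas}. It is total. It satisfies betweenness, because a proper mixture of $A$ and $B$ is compared with each of them by $L_Z$. By (A1),
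\begin{equation}\label{eq:up}
A\preceq B\implies L_S(A)\le L_S(B)\quad\text{for every }S\supseteq\supp A\cup\supp B,
\end{equation}
which gives consistency.

For transitivity, suppose that $A\preceq B\preceq C\prec A$, and let $S$ be the union of the three supports. By \eqref{eq:up}, $L_S$ takes the same value on $A$, $B$ and $C$, and hence on their average, which has support $S$. By \eqref{eq:central}, $\supp A$ is not peripheral in $S$, so neither is $R=\supp A\cup\supp C$. Now (A2) gives $L_R(A-C)=0$, contradicting $C\prec A$.
\end{proof}

Hausner's preferences are the case in which every $L_S$ is a restriction of $L_X$. For a general graded goal, let
\[
I=\{A-B:A\succ B\}
\]
be its set of \emph{improving directions}. By \eqref{eq:atlas} and (A1), every $v\in I$ satisfies $L_{\supp v}(v)>0$. So no two members of $I$ point in opposite directions. Applying (A1) to $-v$ and (A2) to $v$ gives, for every $v\in I\cap V_S$:
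\begin{itemize}
\item[(I1)] $L_S(v)\ge0$;
\item[(I2)] if $L_S(v)=0$, then $\supp v$ is peripheral in $S$.
\end{itemize}

\subsection{Connection to Lexicographic Rewards}

A reward can be useful without expressing a goal exactly. Say that a lexicographic reward $L$ on $X$ is \emph{aligned} with $\preceq$ if $A\succ B$ implies $L(A)>L(B)$. In that case every $L$-optimal policy is optimal for $\preceq$, in every environment. If $L$ is not aligned, then some choice environment has an $L$-optimal policy that is not optimal.

\begin{example}[Cyclic Priorities]\label{ex:six}
Let $X=\mathbb Z_3\times\{0,1\}$. In outcome $(i,1)$ client $i$ makes a request and is served, and in $(i,0)$ the request is refused. Compare lotteries first by their marginals on $\mathbb Z_3$, lexicographically. Break ties with the score
\[
g(A)=\begin{cases}
A(i,1)&\text{if the marginal has support }\{i\},\\
2A(i,1)+A(i+1,1)&\text{if it has support }\{i,i+1\},\\
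0&\text{if it has full support.}
\end{cases}
\]
This is a graded goal with no aligned lexicographic reward.

\begin{proof}
The relation is a total preorder. It satisfies betweenness because $g$ is linear on lotteries with a given marginal. Suppose that $\alpha A+(1-\alpha)C\succ\alpha B+(1-\alpha)C$. If the marginals decide this comparison, they also give $A\succ B$. Otherwise $A$ and $B$ have the same marginal, and either they are scored by the same formula as the mixtures or they involve a single client $i$. In the latter case both formulas increase with the mass on $(i,1)$. So $A\succ B$ in all cases, which proves consistency.

Now let $A_i=\frac12(i,1)+\frac12(i+1,0)$ and $B_i=\frac12(i,0)+\frac12(i+1,1)$. Then $A_i\succ B_i$ for all three $i$, but $\sum_iA_i=\sum_iB_i$. No linear $L$ can satisfy $L(A_i)>L(B_i)$ for every $i$.
\end{proof}
\end{example}

Letting the reward depend on the action does not help: present each pair in both orders and add the six inequalities. The example is also as small as possible.

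\begin{proposition}\label{prop:five}
Every graded goal on $n$ outcomes has an aligned lexicographic reward if and only if $n\le5$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:five}.
\end{proof}

\section{The Number of Rewards in a Goal}\label{sec:lists}

\textit{\textbf{Q2:} How many rewards must an agent store in order to optimize a graded goal in every environment?}

Example~\ref{ex:six} shows that rewards must sometimes be restricted to subsets of the outcomes. This leads to the following definition.

\begin{definition}
A \textbf{reward list} of length $\ell$ is a sequence $(S_1,r_1),\dots,(S_\ell,r_\ell)$, where $r_i$ is a scalar reward on $S_i\subseteq X$. On input $v\in V_X$, it returns the sign of $r_i(v)$ for the first $i$ with $v\in V_{S_i}$ and $r_i(v)\ne0$, and it returns $0$ if there is no such $i$. The list \textbf{fits} a set $J$ if it returns $+$ on every $v\in J$.
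\end{definition}

A lexicographic reward is a list in which every $S_i$ equals $X$. A list defines a policy in any environment by backward induction. At each history $h$, scan the actions in a fixed order, and replace the current choice $b$ by $a$ when the list returns $+$ on $D^\pi(h\cdot a)-D^\pi(h\cdot b)$. Negating the input negates the answer, so a list that fits $I$ always selects a best action. By Theorem~\ref{thm:source}, it gives an optimal policy in every environment. Conversely, a list that does not fit $I$ fails in some choice environment.

An atlas has $2^n-1$ lexicographic rewards. The next theorem shows that exponentially fewer rewards suffice, and it identifies the exact exponential rate.

\begin{theorem}\label{thm:fib}
Let $n\ge2$.
\begin{enumerate}
\item For every graded goal, every $J\subseteq I$ is fitted by a reward list of length at most $(n-1)(F_{n+1}-1)$. If $J$ is finite and rational, such a list can be computed from $J$ in polynomial time.
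\item For some graded goal, every list that fits $I$ has length at least $F_{n+1}/(2n^5)$.
\end{enumerate}
\end{theorem}

\subsection{Constructing Short Lists}

For $J\subseteq I$, call $S\subseteq X$ \emph{$J$-closed} if $J\cap V_S\ne\emptyset$ and every $v\in J$ with one side contained in $S$ has both sides contained in $S$. The key fact is that a minimal closed set always carries a useful scalar reward.

\begin{lemma}\label{lem:closed}
If $S$ is an inclusion-minimal $J$-closed set, then some scalar reward $r$ on $S$ is non-negative on all of $J\cap V_S$ and positive on at least one of its members.
\end{lemma}

\begin{proof}
If $L_S$ does not vanish on all of $J\cap V_S$, let $r$ be its first coordinate that does not. By (I1), $r$ has the required properties.

Suppose instead that $L_S$ vanishes on $J\cap V_S$, and take $v$ in this set. By (I2), $L_S$ maps $\supp v$ into a proper face $E$ of $P_S$. Put $R=\{x\in S:L_S(x)\in E\}$, so that $\supp v\subseteq R\subsetneq S$. Let $w\in J$ have one side in $R$. Since $S$ is closed, $w\in V_S$, and so $L_S(w)=0$. The positive and negative parts of $w$, normalized to be lotteries, therefore have the same image under $L_S$. This image lies in $E$, so both sides of $w$ lie in $R$. Thus $R$ is $J$-closed, contradicting minimality.
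\end{proof}

We also need the skew two-families theorem.

\begin{theorem}[\citealp{Frankl1982,Kalai1984}]\label{thm:skew}
Let $Y_1,\dots,Y_m$ be sets of size at most $p$, and let $Q_1,\dots,Q_m$ be sets of size at most $q$. If $Y_i\cap Q_i=\emptyset$ for all $i$ and $Y_j\cap Q_i\ne\emptyset$ whenever $i<j$, then $m\le\binom{p+q}{p}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:fib}(i)]
We build the list in phases, starting a new phase as long as $J$ is non-empty. A phase sets $S=X$ and repeats the following step while $J\cap V_S\ne\emptyset$:
\begin{quote}
Replace $S$ by a minimal $J$-closed subset of $S$. Append $(S,r)$ to the list, with $r$ from Lemma~\ref{lem:closed}. Delete from $J$ every $v\in V_S$ with $r(v)>0$.
\end{quote}
The step is well defined, since $S$ remains $J$-closed after a deletion as long as $J\cap V_S\ne\emptyset$. If $v$ is deleted at some step, every earlier entry that applies to $v$ vanishes on it. So the list returns $+$ on every deleted vector.

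After a step, the remaining members of $J\cap V_S$ lie in $\ker r$. The dimension of the span of $J\cap V_S$ therefore drops at each step, and a phase has at most $n-1$ steps.

It remains to count phases. Choose a vector $v_i$ deleted in the last step of phase $i$. Let $Y_i$ be a smallest side of $v_i$, and put $Q_i=X\setminus\supp v_i$. The set $S$ used in that step is closed and contains $\supp v_i$. A vector that survives the phase lies outside $V_S$, so neither of its sides is contained in $S$. Hence $Y_j\cap Q_i\neq\emptyset$ for all $j>i$, whereas $Y_i\cap Q_i=\emptyset$.

If $|Y_i|=p$, then $|Q_i|\le n-2p$. By Theorem~\ref{thm:skew}, at most $\binom{n-p}{p}$ phases have $|Y_i|=p$. So $J$ is empty after at most
\[
\sum_{1\le p\le n/2}\binom{n-p}{p}=F_{n+1}-1
\]
phases, even if it was infinite at the start.

When $J$ is finite there are at most $|J|$ steps. To find a minimal closed subset of $S$, close $\supp v$ under the defining rule for each $v\in J\cap V_S$ and keep a smallest result. To find $r$, solve the linear program $r(v)\ge0$ for $v\in J\cap V_S$, with $\sum_{v\in J\cap V_S}r(v)=1$. Neither computation needs the atlas.
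\end{proof}

\subsection{Goals with Many Independent Decisions}

The lower bound comes from a reward polytope with many faces, each of which carries one tie that can be broken freely.

\begin{proposition}\label{prop:shatter}
There are $m\ge F_{n+1}/n^3$ pairs of rational lotteries $(A_a,B_a)$, and graded goals $\preceq_s$ indexed by $s\in\{\pm1\}^m$, such that:
\begin{enumerate}
\item $A_a\succ_sB_a$ if $s_a=1$, and $A_a\prec_sB_a$ if $s_a=-1$;
\item the sets $Z_a=\supp A_a\cup\supp B_a$ are distinct and have equal size;
\item the comparison of two lotteries depends on $s_a$ only if the union of their supports is $Z_a$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X=\{1,\dots,n\}$. Consider increasing tuples $a=(a_1,\dots,a_k)$ with $k\ge1$ for which the pairs $\{a_j,a_j+1\}$ are disjoint subsets of $X$, and let $Z_a$ be the union of these pairs. There are $\binom{n-k}{k}$ tuples of length $k$, and so $F_{n+1}-1\ge F_{n+1}/2$ in total. The pair $(k,\sum_ja_j)$ takes at most $n^3/2$ values. Hence there is a family $\mathcal D$ of $m\ge F_{n+1}/n^3$ tuples with a common length $k$ and a common sum.

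For $a\in\mathcal D$, the polynomial
\[
p_a(x)=\prod_{j=1}^k(x-a_j)(x-a_j-1)
\]
is non-negative on $X$ and vanishes exactly on $Z_a$. These polynomials share their two leading coefficients, so any two differ by a polynomial of degree at most $2k-2$. Fix $b\in\mathcal D$ and define
\[
L(x)=\bigl(x,x^2,\dots,x^{2k-2},p_b(x)\bigr).
\]
If $L(A)=L(B)$, then every $p_a$ has the same expectation under $A$ and $B$.

On $Z_a$, the polynomial $p_b$ agrees with $p_b-p_a$. So the kernel of $L$ in $V_{Z_a}$ is the kernel of a $(2k-1)\times2k$ Vandermonde matrix. Any $2k-1$ columns of this matrix are independent, so the kernel is spanned by a rational vector $v_a$ with support exactly $Z_a$. Scale it so that $v_a=A_a-B_a$, where $A_a$ and $B_a$ are lotteries with disjoint supports.

Put $g_s(A)=s_a\langle v_a,A\rangle$ if $a$ is the unique member of $\mathcal D$ with $\supp A\subseteq Z_a$, and put $g_s(A)=0$ if there is no such unique member. Let $\preceq_s$ compare $(L(A),g_s(A))$ lexicographically. This is a total preorder.

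Suppose that $A\ne B$, $L(A)=L(B)$ and $\supp A\subseteq Z_a$. Then $p_a$ has expectation zero under $B$, so $\supp B\subseteq Z_a$. Hence $A-B$ is a nonzero multiple of $v_a$, and $\supp A\cup\supp B=Z_a$. This determines $a$, so $a$ is unique for $A$ and, by symmetry, for $B$. Consequently $A\succ_sB$ holds exactly when
\begin{itemize}
\item $L(A)>L(B)$, or
\item for some $a$, both lotteries lie in $\Dist(Z_a)$ and $A-B$ is a positive multiple of $s_av_a$.
\end{itemize}
Each condition passes from a segment to its non-trivial subsegments, which gives betweenness. Each also passes from the pair $\alpha A+(1-\alpha)C$, $\alpha B+(1-\alpha)C$ to the pair $A,B$, which gives consistency. Statements (i)--(iii) follow from this description.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fib}(ii)]
Fix $K$ input vectors. An entry of a list has $2^n$ choices of set and, by (S1), at most $(2K+1)^n$ patterns of signs. Padding with zero rewards, we see that
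\begin{equation}\label{eq:count}
\text{lists of length at most $\ell$ give at most $(4K+2)^{n\ell}$ patterns of answers.}
\end{equation}
Apply this to the $m<2^n$ vectors $v_a$. If every goal $\preceq_s$ has a list of length at most $\ell$, then $2^m\le(4m+2)^{n\ell}\le2^{2n^2\ell}$. So $\ell\ge m/(2n^2)$.
\end{proof}

The obstruction is not special to lists. Any description that determines optimal behaviour needs at least $m$ bits to distinguish the goals $\preceq_s$. Likewise, suppose that a map $\psi:\Dist(X)\to\R^d$, possibly nonlinear, allows each of them to be optimized by a lexicographic linear function of $\psi$. Then (S1) and (S2) give $d\ge m/\log_2(2m+1)$. No small set of features reduces these goals to rewards.

\section{Learning Consistent Goals}\label{sec:learning}

In one known environment, an agent can find an optimal policy by asking for each comparison that backward induction needs. The purpose of learning a goal is to act in new situations without asking again.

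\textit{\textbf{Q3:} How much feedback does an agent need before it can act optimally in environments that it has not seen?}

Fix $\mathcal O$, $\mathcal A$, $T$ and a rational outcome map. Let $\mu$ be an unknown distribution over environments with rational transition probabilities. The learner receives the transition tables of $N$ independent samples from $\mu$. Within each, it may ask how the unknown goal compares any two lotteries $D^\pi(h)$ and $D^{\pi'}(h)$ with $h$ attainable. It then outputs a \emph{planner}, which maps environments to policies with no further feedback. The \emph{error} of a planner is the $\mu$-probability that its policy is not optimal.

\begin{theorem}\label{thm:learn}
Let $\eps\in(0,1/8]$ and $\delta\in(0,1/7)$.
\begin{enumerate}
\item There is a learner that has error at most $\eps$ with probability at least $1-\delta$ when given
\[
N=O\!\left(\frac1\eps\left(d\log\frac{d\,|\mathcal H||\mathcal A|}{\eps}+\log\frac1\delta\right)\right)
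\]
environments, where $d=Tn^2F_{n+1}$ for graded goals and $d=Tn2^n$ for consistent goals. It asks for at most $|\mathcal A|^2$ comparisons per attainable history of each training environment. Its running time is polynomial in $d$ and the size of its input.
\item Any learner with this guarantee for all graded goals needs $N\ge F_{n+1}/(16n^3\eps)$, even for choice environments. If it may compare arbitrary lotteries and see any number of environments, it still needs $F_{n+1}/(2n^3)$ comparisons in the worst case.
\end{enumerate}
\end{theorem}

Since $\log|\mathcal H|=O(T\log(2|\mathcal O||\mathcal A|))$, the bound on $N$ is polynomial in the horizon for fixed $n$, with no Markov assumption. For lexicographic rewards the same proof gives $d=Tn$. Thus the theorem separates reward-based from preference-based learning exponentially.

\begin{proof}
\textit{Proof of (i).} Suppose first that the goal is graded. The learner builds one list for each time $t=T-1,\dots,0$. The lists for later times have already fixed the actions of a policy $\pi$ after time $t$. For each attainable history $h$ of length $t$ in each training environment, the learner compares $D^\pi(h\cdot a)$ with $D^\pi(h\cdot b)$ for all actions $a,b$. The strict answers give a finite set $J\subseteq I$. The list for time $t$ is the one that Theorem~\ref{thm:fib}(i) fits to $J$.

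The planner runs backward induction, using the list for time $t$ at histories of length $t$. In each training environment it selects a best action at every attainable history, so its policy is optimal by Theorem~\ref{thm:source}.

We now count the behaviours of all planners given by $T$ lists of length at most $nF_{n+1}$. Fix any $2N$ environments. Once the actions after time $t$ are fixed in all of them, the actions at time $t$ are determined by the answers of one list on at most $K=2N|\mathcal H||\mathcal A|^2$ fixed vectors. Applying \eqref{eq:count} at each time shows that these planners produce at most $(4K+2)^d$ tuples of policies. They therefore produce at most that many patterns of success and failure.

The double-sampling bound of \citet{Blumer1989} states the following. If a class has at most $\Pi$ error patterns on any $2N$ points and $N\ge8/\eps$, then with probability at least $1-2\Pi\,2^{-\eps N/2}$ every member with no error on $N$ independent samples has error at most $\eps$. Taking $\Pi=(4K+2)^d$ gives the stated bound.

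For a consistent goal, replace each list by a family of scalar rewards $(u_R)$, and compare $A$ with $B$ by the sign of $u_{\supp A}(A)-u_{\supp B}(B)$. This expression is linear in $\sum_R|R|=n2^{n-1}$ parameters. By Theorem~\ref{thm:rep} and (S2), some parameters fit any finite set of strict comparisons, and linear programming finds them. By (S1) there are at most $(2K+1)^{n2^{n-1}}$ behaviours at each time, and the same argument applies.

\textit{Proof of (ii).} Draw $s$ uniformly and use the goal $\preceq_s$ of Proposition~\ref{prop:shatter}. Let $\mu$ give probability $8\eps/m$ to each $e(A_a,B_a)$, and the remaining probability to $e(x,x)$ for a fixed outcome $x$. By betweenness, an optimal policy in $e(A_a,B_a)$ must take the action specified by $s_a$ with probability one. Comparisons within the other environments reveal nothing about $s_a$.

If $N\le m/(16\eps)$, each $e(A_a,B_a)$ is absent from the sample with probability at least $1/2$. Given that it is absent, the planner fails there with probability at least $1/2$. The expected error is therefore at least $2\eps$. The error never exceeds $8\eps$, so it exceeds $\eps$ with probability at least $1/7$. This must also hold for some fixed $s$.

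An arbitrary comparison reveals at most one coordinate of $s$, and the query determines which one. After at most $m/2$ comparisons, at least half of the coordinates are still uniformly random. The expected error is again at least $2\eps$, and the same conclusion follows.
\end{proof}

\subsection{Predicting Preferences}

Our learner may answer arbitrarily on ties, because they do not affect optimality. A full model of the preferences must also tell strict preferences from ties. The sample complexity of that task is governed by VC dimension \citep{Blumer1989}, and for graded goals it is exponentially larger than the cost of learning to act.

\begin{proposition}\label{prop:vc}
As $\preceq$ ranges over graded goals, or over consistent goals, the sets $\{(A,B):A\succ B\}$ have VC dimension between $\binom{n-2}{\lfloor(n-2)/2\rfloor}$ and $n2^{n-1}$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:rep} and (S2), on any finite sample these sets are realized by homogeneous open halfspaces in dimension $n2^{n-1}$. This gives the upper bound.

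For the lower bound, write $X=Y\cup\{y,z\}$ with $|Y|=n-2$, and let $\mathcal K$ be a family of subsets of $Y$ that is closed under taking subsets. Compare lotteries first by their restrictions to $Y$, lexicographically. If the restrictions agree and their support belongs to $\mathcal K$, prefer more mass on $y$. Declare all remaining pairs tied. A strict preference passes to subsegments, and it survives the removal of a common mixture component because supports can only shrink. So this total preorder is graded.

For $R\subseteq Y$ of size $\lfloor|Y|/2\rfloor$, the uniform lottery on $R\cup\{y\}$ is strictly preferred to the uniform lottery on $R\cup\{z\}$ exactly when $R\in\mathcal K$. These memberships can be chosen independently.
\end{proof}

\subsection{Approximately Optimal Policies}

The preceding lower bounds concern exact optimality, and they rely on how ties are broken when some outcomes have probability zero. Our last result shows that exactness is essential. If a small perturbation of the outcome distribution is allowed, then one scalar reward serves any consistent goal.

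\begin{theorem}\label{thm:approx}
For every consistent goal and $\eps\in(0,1)$, $O(n\log(n/\eps))$ comparisons between lotteries of the learner's choice suffice to compute a scalar reward $r$ with the following property. Whenever $r(A)\ge r(B)$, some lottery $A'$ within total variation distance $\eps$ of $A$ satisfies $A'\succeq B$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:approx}.
\end{proof}

So in every environment and at every attainable history, an $r$-optimal policy produces a lottery within $\eps$ of one that is at least as good as the optimum. The comparisons are the standard gambles of \citet{vNM1947}. The content of the theorem is that they still work under consistency alone.

\section{Conclusion}

Consistent goals are lexicographic rewards that vary with the set of possible outcomes. This freedom is invisible to an agent that tolerates small perturbations, and it is exponentially large for an agent that must be exactly optimal. For graded goals we classified the possible preferences, and we showed that both the number of rewards and the number of training environments needed for optimal behaviour grow as $\varphi^n$, up to polynomial factors.

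Several questions remain. Without betweenness, we have only located the base of the exponential in Theorem~\ref{thm:learn} between $\varphi$ and $2$. Our learners also rely on noiseless comparisons and known transition probabilities. It would be useful to know which parts of a reward atlas can be recovered when either must be estimated.

\begin{thebibliography}{99}\small

\bibitem[Alon and Kalai(1985)]{AlonKalai1985}
N.~Alon and G.~Kalai. A simple proof of the upper bound theorem. \emph{European Journal of Combinatorics}, 6, 1985.

\bibitem[Basu and Echenique(2020)]{Basu2020}
P.~Basu and F.~Echenique. On the falsifiability and learnability of decision theories. \emph{Theoretical Economics}, 15, 2020.

\bibitem[Blumer et~al.(1989)]{Blumer1989}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

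\bibitem[Bowling et~al.(2023)]{Bowling2023}
M.~Bowling, J.~D. Martin, D.~Abel and W.~Dabney. Settling the reward hypothesis. In \emph{ICML}, 2023.

\bibitem[Chase and Prasad(2019)]{Chase2019}
Z.~Chase and S.~Prasad. Learning time dependent choice. In \emph{ITCS}, 2019.

\bibitem[Cola\c{c}o Carr et~al.(2023)]{Carr2023}
J.~Cola\c{c}o Carr, P.~Panangaden and D.~Precup. Conditions on preference relations that guarantee the existence of optimal policies. arXiv:2311.01990, 2023.

\bibitem[Cola\c{c}o Carr et~al.(2026)]{Carr2026}
J.~Cola\c{c}o Carr, P.~Panangaden, D.~Precup and B.~Van Roy. Reinforcement learning with pairwise preferences in long-term decision problems. arXiv:2606.00367, 2026.

\bibitem[Dekel(1986)]{Dekel1986}
E.~Dekel. An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. \emph{Journal of Economic Theory}, 40, 1986.

\bibitem[De Loera et~al.(2010)]{DeLoera2010}
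J.~A. De Loera, J.~Rambau and F.~Santos. \emph{Triangulations: Structures for Algorithms and Applications}. Springer, 2010.

\bibitem[Ehrenfeucht et~al.(1989)]{Ehrenfeucht1989}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82, 1989.

\bibitem[Evans et~al.(2001)]{Evans2001}
K.~Evans, M.~Konikoff, J.~J. Madden, R.~Mathis and G.~Whipple. Totally ordered commutative monoids. \emph{Semigroup Forum}, 62, 2001.

\bibitem[Frankl(1982)]{Frankl1982}
P.~Frankl. An extremal problem for two families of sets. \emph{European Journal of Combinatorics}, 3, 1982.

\bibitem[Gale(1963)]{Gale1963}
D.~Gale. Neighborly and cyclic polytopes. In \emph{Convexity}, Proceedings of Symposia in Pure Mathematics 7, 1963.

\bibitem[Ge et~al.(2024)]{Ge2024}
L.~Ge, B.~Juba and Y.~Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612, 2024.

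\bibitem[Hausner(1954)]{Hausner1954}
M.~Hausner. Multidimensional utilities. In \emph{Decision Processes}. Wiley, 1954.

\bibitem[Kalai(1984)]{Kalai1984}
G.~Kalai. Intersection patterns of convex sets. \emph{Israel Journal of Mathematics}, 48, 1984.

\bibitem[Kalai(1988)]{Kalai1988}
G.~Kalai. Many triangulated spheres. \emph{Discrete and Computational Geometry}, 3, 1988.

\bibitem[Marthe et~al.(2023)]{Marthe2023}
A.~Marthe, A.~Garivier and C.~Vernade. Beyond average return in Markov decision processes. arXiv:2310.20266, 2023.

\bibitem[Rivest(1987)]{Rivest1987}
R.~L. Rivest. Learning decision lists. \emph{Machine Learning}, 2, 1987.

\bibitem[Shakerinava and Ravanbakhsh(2022)]{Shakerinava2022}
M.~Shakerinava and S.~Ravanbakhsh. Utility theory for sequential decision making. In \emph{ICML}, 2022.

\bibitem[Shakerinava et~al.(2025)]{Shakerinava2025}
M.~Shakerinava, S.~Ravanbakhsh and A.~Oberman. Beyond scalar rewards: an axiomatic framework for lexicographic MDPs. arXiv:2505.12049, 2025.

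\bibitem[Vetterlein(2016)]{Vetterlein2016}
T.~Vetterlein. On positive commutative tomonoids. \emph{Algebra Universalis}, 75, 2016.

\bibitem[von Neumann and Morgenstern(1947)]{vNM1947}
J.~von Neumann and O.~Morgenstern. \emph{Theory of Games and Economic Behavior}, second edition. Princeton University Press, 1947.

\end{thebibliography}

\appendix
\section{Missing Proofs}

\subsection{Proof of Proposition~\ref{prop:five}}\label{ap:five}

\begin{proof}
For $n\ge6$, use Example~\ref{ex:six} and treat the extra outcomes as copies of an existing one.

Let $n\le5$. It suffices to show that $0$ is not in the convex hull of $I$. In that case, if $I$ is non-empty, some linear function $r$ is non-negative on $I$ and nonzero on its span. Repeating with $I\cap\ker r$ produces a lexicographic reward that is positive on $I$.

Suppose that $\sum_i\lambda_iv_i=0$ with $\lambda_i>0$ and $v_i\in I$. Choose this relation so that $S=\bigcup_i\supp v_i$ is minimal. By (I1), every $v_i$ lies in $W=\{v\in V_S:L_S(v)=0\}$. No two of the $v_i$ point in opposite directions, so $\dim W\ge2$. Hence
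\[
\dim P_S=|S|-1-\dim W\le2.
\]
Say that an outcome lies \emph{over} a face if $L_S$ maps it into that face. By (I2), each $v_i$ is supported over a proper face, so $P_S$ is not a point. If $P_S$ is a segment, the outcomes over its two endpoints form disjoint proper subsets of $S$. The relation then restricts to a relation on one of them, contradicting minimality.

So $P_S$ is a polygon, $|S|=5$ and $\dim W=2$. Select one outcome over each vertex. At most two outcomes are unselected. For each unselected $x$ over the boundary, let $u_x\in W$ be $x$ minus the mixture of selected outcomes that has the same image as $x$. This mixture is unique, and it is supported over every edge that contains $L_S(x)$. The vectors $u_x$ are linearly independent.

A vector in $W$ supported over an edge is a combination of the $u_x$ with $x$ over that edge. Indeed, subtracting such a combination leaves a vector in $W$ supported on two outcomes with distinct images, and this vector must be zero. No edge has two unselected outcomes over it, since all of $W$ would then be supported over that edge, whereas the supports of the $v_i$ cover $S$. Thus each $v_i$ is a multiple of a single $u_x$. By independence, the relation forces two of the $v_i$ to point in opposite directions, a contradiction.
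\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{ap:approx}

\begin{proof}
We use Theorem~\ref{thm:source}(ii) throughout to substitute inside mixtures. Put $\theta=\eps/2$ and $\eta=\theta^2/(2n)$. Sort the outcomes as $x_1\succeq\dots\succeq x_n$, using $O(n\log n)$ comparisons. Then $x_1$ is weakly preferred to every lottery. Write $[q,k]=(1-q)x_1+qx_k$, and note that this lottery becomes weakly worse as $q$ increases.

For $2\le k<n$ we have $[1,k+1]\preceq x_k\preceq[0,k+1]$. With $O(\log(1/\eta))$ comparisons, bisection finds $0\le p_k<q_k\le1$ such that $q_k-p_k\le\eta^2$ and
\[
[q_k,k+1]\preceq x_k\preceq[p_k,k+1].
\]
Define costs $c_1=0$, $c_n=1$ and $c_k=q_kc_{k+1}$ for $2\le k<n$, so that $0<c_2\le\dots\le c_n$. Let $c(A)=\sum_kA(x_k)c_k$ and $r=-c$. Repeated substitution gives, for $2\le k\le l$,
\begin{align}
x_k&\succeq[c_k/c_l,\,l],\label{eq:lower}\\
x_k&\preceq[(1-n\eta)c_k/c_l,\,l]\qquad\text{if }q_k,\dots,q_{l-1}\ge\eta.\label{eq:upper}
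\end{align}
For \eqref{eq:upper} we used that $q_i\ge\eta$ implies $p_i\ge(1-\eta)q_i$.

Suppose that $c(A)\le c(B)$. Form $A^\circ$ from $A$ by moving to $x_1$ the mass of every outcome that has probability less than $\theta/n$. Put $A'=(1-\theta)A^\circ+\theta x_1$. Then $A'$ is within $\eps$ of $A$, and we show that $A'\succeq B$.

This is immediate if $A^\circ=x_1$. Otherwise let $j\ge2$ be the largest index in the support of $A^\circ$, so that
\[
c(B)\ge c(A^\circ)\ge\theta c_j/n.
\]
Let $\{i,\dots,l\}$ be the maximal interval in $\{2,\dots,n\}$ that contains $j$ and satisfies $q_i,\dots,q_{l-1}\ge\eta$. Every $k<i$ has $c_k\le\eta c_j$.

Form $B'$ from $B$ by replacing $x_k$ with $x_1$ for $k<i$, and with the right side of \eqref{eq:upper} for $i\le k\le l$. Then $B'\succeq B$, the support of $B'$ lies in $\{x_1\}\cup\{x_l,\dots,x_n\}$, and
\begin{align*}
c(B')&\ge(1-n\eta)\bigl(c(B)-\eta c_j\bigr)\\
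&\ge(1-n\eta)(1-n\eta/\theta)\,c(A^\circ)\\
&\ge(1-\theta)\,c(A^\circ)=c(A').
\end{align*}
So $\lambda=c(A')/c(B')$ lies in $(0,1]$.

The weights $w_k=B'(x_k)c_k/c(B')$ for $k\ge l$ sum to one, and \eqref{eq:lower} gives $x_l\succeq\sum_{k\ge l}w_k[c_l/c_k,k]$. Every index in the support of $A'$ is at most $l$. Applying \eqref{eq:lower} to $A'$ and then substituting for $x_l$ yields
\[
A'\succeq[c(A')/c_l,\,l]\succeq\lambda B'+(1-\lambda)x_1\succeq B'\succeq B.\qedhere
\]
\end{proof}

\end{document}
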